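# Inverse Potts problems are NP-hard for a fixed convolution kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Storath, Weinmann and Demaret showed that minimizing the inverse Potts functional is NP-hard when the measurement matrix is an arbitrary part of the input. We show that hardness persists in univariate deconvolution with a kernel fixed in advance. For the $\ell^1$ data term we classify all finite kernels of non-vanishing mean: the problem is polynomial for one tap and NP-hard otherwise, even with complete data. For incomplete data and every $\ell^p$ data term, it is NP-hard as soon as the taps of such a kernel do not fit into two adjacent positions. For the $\ell^2$ data term and complete data, it is NP-hard for five-tap kernels arbitrarily close to the identity. For sparse deconvolution, the border of tractability lies between two and three taps.

**Index Terms.** Inverse Potts functional, jump-sparsity, sparsity, deconvolution, incomplete data, NP-hardness.

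## I. Introduction

We study how difficult it is to recover a piecewise constant signal from blurred and noisy measurements $b$. Storath, Weinmann and Demaret [1] approach this task through the *inverse Potts problem*

$$P_\gamma(x)=\gamma\|\nabla x\|_0+\|Ax-b\|_p^p\to\min,\qquad x\in\mathbb R^n. \tag{1}$$

Here $\|\nabla x\|_0$ counts the jumps of $x$, $\gamma>0$ and $p\ge1$. For $A=\mathrm{id}$ and $p\in\{1,2\}$, dynamic programming solves (1) in polynomial time [2], [3]. For general $A$ the problem is NP-hard [1, Theorem 3], which motivates iterative methods without a guarantee of global optimality [1], [4].

That hardness proof lets the matrix encode the hard instance. In deconvolution, however, the matrix is dictated by the measuring device. It has the form

$$A_{t,l}=h_{l-t},\qquad t\in\Omega\subset\{1,\dots,n\},\quad l=1,\dots,n, \tag{2}$$

where the kernel $h=(h_{-r},\dots,h_r)$ is extended by zero and $\Omega$ is the set of available measurements. This is the model of [1, Section IV-A], where $h$ has non-vanishing mean. The theorem of [1] leaves open whether any given kernel leads to a hard problem.

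### A. Hardness for a fixed kernel

We call the nonzero entries of $h$ its *taps*. For $p=1$ we prove that every kernel of non-vanishing mean with at least two taps gives an NP-hard problem, even if no measurement is missing. Among these kernels, the classical Potts problem is therefore the only tractable case. If measurements may be missing, we obtain hardness for all $p\ge1$ and all such kernels, except those consisting of two adjacent taps. For $p=2$ we further show that neither missing data nor ill-conditioning is needed for hardness.

Our reductions transport a partial sum along the signal. This is a familiar way to encode Subset Sum in problems of small treewidth; see, e.g., [5]. The new difficulty is that the coefficients of the problem are prescribed, so the whole mechanism must be built from the data.

### B. Sparse deconvolution and banded problems

We also treat the sparsity problem

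$$S_\gamma(x)=\gamma\|x\|_0+\|Ax-b\|_p^p\to\min. \tag{3}$$

For general matrices, sparse recovery is NP-hard [6], [7], [8] and hard to approximate [9], [10]. The hardness of (1) is derived in [1] from that of (3).

The closest earlier work concerns $p=2$ and banded $A^TA$. The tridiagonal case is polynomial [11]. For larger bandwidth there are approximation schemes [12], [13], and exact algorithms under margin assumptions [14]. Fattahi and Gómez [15, Section 3] report that convex quadratic optimization with indicator variables is NP-hard already for pentadiagonal matrices. We know that result only through their account. As stated there, it concerns the class of all such matrices and does not give hardness for a prescribed kernel. We are not aware of an earlier hardness result for the univariate problems (1) or (3) with a fixed kernel.

### C. Outline of the paper

Section II states the results on the inverse Potts problem. Section III deals with sparse deconvolution and the tractable cases. All proofs are collected in Section IV.

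## II. Complexity of inverse Potts problems with a fixed kernel

Throughout, $p$ and a kernel $h$ with rational entries are fixed, and $A$ is given by (2). An instance consists of $n$, $\Omega$, and rational $b$ and $\gamma$. The data are *complete* if $\Omega=\{1,\dots,n\}$. Minimizers exist by [1, Theorems 1 and 4].

Our first result concerns the data term used for Laplacian and impulsive noise.

**Theorem 1.** *Let $h$ have non-vanishing mean and at least two taps, and let $p=1$. Then (1) is NP-hard, even for complete data and for a fixed $\gamma$ depending only on $h$.*

The proof is in Section IV-A. Missing measurements allow us to treat all data terms at once and to obtain a gap.

**Theorem 2.** *Let $h$ have non-vanishing mean, let its first and last tap be at distance at least two, and let $1\le p<\infty$. Then it is NP-hard to approximate (1) within the factor $1+1/n$. In particular, there is no fully polynomial approximation scheme unless $\mathrm P=\mathrm{NP}$.*

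Theorem 2 is proved in Section IV-B. Any one admissible kernel yields [1, Theorem 3]. Both theorems cover moving averages, binomial filters and rationally rounded Gaussians with at least three taps.

For the quadratic data term and complete data we consider the truncated exponential kernels

$$h_{-j}=\rho^j\quad(0\le j<d),\qquad \rho\in(0,1)\cap\mathbb Q,\quad d\ge5, \tag{4}$$

with all other entries zero.

**Theorem 3.** *For every kernel (4) and $p=2$, problem (1) is NP-hard for complete data.*

Here $\|A-\mathrm{id}\|_2\le\rho/(1-\rho)$ for all $n$. Thus the hard matrices can be taken arbitrarily close to the identity. The proof is in Section IV-C.

## III. Sparse deconvolution and tractable cases

The proofs of Theorems 2 and 3 also apply to (3). No condition on the mean is needed there.

**Theorem 4.**

*(a) If $h$ has at least three taps and $1\le p<\infty$, it is NP-hard to approximate (3) within the factor $1+1/n$.*

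*(b) For every kernel (4) and $p=2$, problem (3) is NP-hard for complete data.*

Part (b) contrasts with the untruncated exponential kernel, for which Jewell and Witten [16] solve $\ell^0$ spike deconvolution exactly by dynamic programming.

The next statement marks the limits of these results. Its arguments are standard; compare [2], [3] for (a), [11] for (b), and [12], [13] for (c).

**Proposition 5.** *Let $p\in\{1,2\}$.*

*(a) If $h$ has one tap, (1) is solvable in polynomial time.*

*(b) If $h$ has at most two taps, (3) is solvable in polynomial time.*

*(c) If $|h_0|>\sum_{j\ne0}|h_j|$, then (1) and (3) with complete data have fully polynomial approximation schemes.*

By (c), the gap of Theorem 2 cannot in general be obtained with complete data, unless $\mathrm P=\mathrm{NP}$. Parts (a) and (b), together with Theorems 1 and 4, give two classifications.

**Corollary 6.** *Assume $\mathrm P\ne\mathrm{NP}$. For $p=1$ and $h$ of non-vanishing mean, (1) is polynomially solvable if and only if $h$ has one tap. For $p\in\{1,2\}$ and arbitrary $h$, (3) is polynomially solvable if and only if $h$ has at most two taps.*

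## IV. Proofs

We reduce from two NP-complete problems [17]. Given positive integers $a_1,\dots,a_N$ and $T$, *Subset Sum* asks for $s\in\{0,1\}^N$ with $\sum s_ka_k=T$. *Partition* asks for $s\in\{\pm1\}^N$ with $\sum s_ka_k=0$. Constants, including those in $O(\cdot)$, depend only on $h$. A number is *short* if it is rational and its encoding length is polynomial in that of the input.

### A. Complete data and the $\ell^1$ data term

Rescaling $x$, we assume $\sum_jh_j=1$. The *window* of row $t$ is $\{t-r,\dots,t+r\}$. A jump lies in at most $2r$ windows.

A *pulse* of width $w$ with levels $(c,d,c')$ equals $c$ at positions $\le0$, equals $d$ on $1,\dots,w$, and equals $c'$ at positions $>w$. Its *edges* are the pairs $(0,1)$ and $(w,w+1)$. Row $t$ maps the pulse to $L_tc+\varphi_td+R_tc'$, where

$$L_t=\sum_{l\le0}h_{l-t},\qquad \varphi_t=\sum_{l=1}^wh_{l-t},\qquad R_t=\sum_{l>w}h_{l-t}.$$

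These three numbers sum to $1$. They equal $(1,0,0)$ to the left of $Z=\{1-r,\dots,w+r\}$ and $(0,0,1)$ to its right.

The first lemma provides a dual certificate for the $\ell^1$ fit of a pulse, together with two rows that tie $c'$ to $c$.

**Lemma 7.** *There are a width $w$, distinct rows $j_0,j_1,j_2\in Z$ on which $\varphi$ is nonzero, and $y\in\mathbb Q^Z$ such that:*

1. *$|y_{j_1}|,|y_{j_2}|<1$, all other $y_t$ are $\pm1$, and $y_{j_0}=\operatorname{sgn}\varphi_{j_0}$;*
2. *$\sum_Zy_t\varphi_t=0$, and $\sum_Zy_t$ is an integer;*
3. *$L_{j_1}/\varphi_{j_1}\ne L_{j_2}/\varphi_{j_2}$ and $R_{j_1}/\varphi_{j_1}\ne R_{j_2}/\varphi_{j_2}$.*

*Proof.* Suppose first that a tail sum $\sigma=\sum_{l\ge1-j}h_l$ differs from $0$ and $1$. Then $1-r\le j\le r$. Take $w=4r+1$, $j_1=j$ and $j_2=j+w$. The triples $(L,\varphi,R)$ of these rows are $(1-\sigma,\sigma,0)$ and $(0,1-\sigma,\sigma)$, which gives property 3.

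For $1-r\le t\le r$ we have $\varphi_t+\varphi_{t+w}=1$. Put $y_t=y_{t+w}=1$ for these $t$, except that $y_{j_1}=y_{j_2}=0$. This contributes $2r-1$ to $\sum y_t\varphi_t$. The remaining $2r+1$ rows have $\varphi_t=1$. Give one of them, $j_0$, the sign $+1$ and the others the sign $-1$. Properties 1 and 2 follow.

Otherwise all tail sums are $0$ or $1$. The taps then read $1,-1,\dots,-1,1$, and their number is $2q+1\ge3$. Take $w=1$, so that $\varphi_t=h_{1-t}$. Rows with $\varphi_t=1$ have $L_t=R_t=0$, and rows with $\varphi_t=-1$ have $L_t=R_t=1$. Choose $j_1$ of the first kind and $j_2$ of the second, with $y_{j_1}=-\frac12$ and $y_{j_2}=\frac12$. Among the other $2q-1$ rows with $\varphi_t\ne0$, put $y_t=\varphi_t$ on $q$ rows, one of which is $j_0$, and $y_t=-\varphi_t$ on the rest. Put $y_t=1$ where $\varphi_t=0$. Again all three properties hold. ∎

Fix these objects, and let

$$\Gamma=\sum_Z|\varphi_t|,\qquad \ell=8r+1+\lceil|Z|\,\|h\|_1\rceil .$$

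The *zone* of the pulse consists of $Z$ and the $\ell$ rows on either side. Its *range* is the union of their windows. For a signal $x$ on the range, let $E(x)$ be the sum of $|(Ax)_t-\varphi_t|$ over the zone.

**Lemma 8.** *If $x$ has at most one jump, then $E(x)\ge\Gamma$. There is a constant $\delta\in(0,\Gamma/4]$ such that $E(x)\ge\delta$ whenever $x$ has exactly two jumps and they are not the two edges.*

*Proof.* Let $x$ have at most one jump, and let $\mu$ be its largest modulus on the windows of $Z$. A value of modulus $\mu$ extends from there to one end of the range. Hence at least $\ell-2r$ rows of the zone outside $Z$ have $|(Ax)_t|=\mu$, and

$$E(x)\ge\Gamma-|Z|\,\|h\|_1\mu+(\ell-2r)\mu\ge\Gamma .$$

Now fix two jump locations. On the subspace of signals with no other jumps, $E$ attains its minimum. Suppose $E(x)=0$. Then $x-1_{[1,w]}$ is annihilated by all rows of the zone and has at most four jumps. As $\ell>8r$, it is constant on some window. It vanishes there because $\sum h_j=1$. Solving the row equations successively for their first or last variable shows that it vanishes on $0,\dots,w+1$. So the two locations are the edges. For each of the finitely many other pairs the minimum is positive. ∎

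*Proof of Theorem 1.* **Step 1: the instance.** Given a Subset Sum instance, put $\gamma=3\Gamma/4$. With a sufficiently small rational constant $\eta_0>0$, let

$$\eta=\frac{\eta_0}{N},\qquad \omega=\eta_0\eta,\qquad M=\ell+8rN+\Big\lceil\frac{12\Gamma N}{\omega}\Big\rceil+1,\qquad \eta'=\frac\omega M .$$

For $t\in Z$, put $y'_t=-\operatorname{sgn}\varphi_t$ if $\varphi_t\ne0$, and $y'_t=y_t$ otherwise. Let $\kappa=\sum_Zy_tR_t$, and fix an integer $K>|\kappa|$.

The rows are divided into a left end, $N$ cells and a right end. Each end has $K+r$ rows. Each cell consists of consecutive intervals

$$I_1,\ Z^0,\ I_2,\ Z^1,\ I_3 .$$

Here $Z^0$ and $Z^1$ are copies of $Z$, and each marks a possible location of a pulse. The intervals $I_1,I_2,I_3$ have lengths $M,4\ell,M$. Lengthening them by one where parity requires it, we assign signs $y_t=\pm1$ to their rows so that

$$\sum_{I_1}y_t=-\sum_Zy_t,\qquad \sum_{I_2}y_t=-\sum_Zy'_t,\qquad \sum_{I_3}y_t=0. \tag{5}$$

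The data in cell $k$ are

$$b_t=(k-1)\omega+\begin{cases}-\eta'y_t,&t\in I_1,\\ -\eta y_t,&t\in I_2,\\ \omega-\eta'y_t,&t\in I_3,\\ \varphi_t+R_t\omega,&t=j_1,j_2\text{ in }Z^0\text{ or }Z^1,\\ \varphi_t+R_t\omega-\eta y_t,&\text{other }t\text{ in }Z^0\text{ or }Z^1.\end{cases}$$

In $Z^1$ only, we then add $\theta_k$ to $b_{j_1}$ and $\chi\theta_k$ to $b_{j_0}$, where

$$\chi=-\frac{y'_{j_1}-y_{j_1}}{y'_{j_0}-y_{j_0}}.$$

The denominator is $\pm2$. To define $\theta_k$, consider for $s_k\in\{0,1\}$ the equations

$$\begin{aligned}L_{j_1}u_{k-1}+\varphi_{j_1}v_k+R_{j_1}u_k&=s_k\theta_k,\\ L_{j_2}u_{k-1}+\varphi_{j_2}v_k+R_{j_2}u_k&=0.\end{aligned} \tag{6}$$

By property 3 of Lemma 7, they determine $v_k$ and $u_k$ from $u_{k-1}$. Moreover, $u_k=mu_{k-1}+m's_k\theta_k$ with nonzero rational constants $m,m'$. We set $\theta_k=\varepsilon a_km^{k-N}/m'$. If $u_0=0$, then (6) gives

$$u_N=\varepsilon\sum_ks_ka_k. \tag{7}$$

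Choose a short $\varepsilon>0$ such that $\varepsilon T$, all $\theta_k$, and all $u_k,v_k$ obtained from $u_0=0$ and any $s$ have modulus at most $\eta_0\eta'$.

Finally, put $b=0$ on the left end. On the right end, let $b$ be the measurements of the constant signal $c^*=N\omega+\varepsilon T$. The instance has polynomial size.

**Step 2: the jumps of a minimizer.** Call a signal *regular* if in each cell it jumps at both edges of one of the two pulse locations, and it has no further jumps. We show that every minimizer $x$ is regular.

Consider the signal whose $k$th pulse is at $Z^0$ and has levels $((k-1)\omega,(k-1)\omega+1,k\omega)$. It costs $2\gamma+\Gamma+O(\eta)$ per cell and $O(\eta)$ on the ends. Hence

$$P_\gamma(x)\le\tfrac52\Gamma N+O(\eta_0)\le3\Gamma N. \tag{8}$$

So $x$ has at most $4N$ jumps, and at most $12\Gamma N/\omega$ residuals exceed $\omega/4$ in modulus. By the choice of $M$, each $I_1$ and each $I_3$ contains a row outside the zones whose residual has modulus at most $\omega/4$ and on whose window $x$ is constant. Select one such row in each of these intervals.

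In cell $k$, the two constants are within $\omega/4+\eta'<\omega/2$ of $(k-1)\omega$ and $k\omega$, respectively. Thus $x$ has $q_k\ge1$ jumps between the selected rows. These include all jumps in the ranges of the two zones, and the two ranges are disjoint. Let $q'$ count the jumps not counted by any $q_k$.

On each zone of cell $k$ we have $b_t=(k-1)\omega+\varphi_t+O(\eta)$. Let $E_k$ be the sum of $E(x-(k-1)\omega)$ over these two zones. Then

$$P_\gamma(x)\ge\sum_k(\gamma q_k+E_k)+\gamma q'-O(\eta_0).$$

By Lemma 8, the term $\gamma q_k+E_k$ is at least $\frac{11}4\Gamma$ if $q_k=1$, at least $\frac{13}4\Gamma$ if $q_k=3$, and at least $3\Gamma$ if $q_k\ge4$. If $q_k=2$, it is at least $\frac52\Gamma$, and at least $\frac52\Gamma+\delta$ unless the jumps are the edges of one pulse location. An irregular $x$ would therefore satisfy $P_\gamma(x)\ge\frac52\Gamma N+\delta-O(\eta_0)$. This contradicts (8) for small $\eta_0$.

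**Step 3: the energy of regular signals.** Let $x$ be regular, with its $k$th pulse at $Z^{s_k}$ and with levels $(c_{k-1},d_k,c_k)$. For $s\in\{0,1\}$, let $y^s$ be the vector on a cell that equals $y'$ on $Z^{1-s}$ and $y$ elsewhere. Property 2 of Lemma 7 and (5) give, on cell $k$,

$$\langle y^{s_k},Ax\rangle=\kappa(c_k-c_{k-1}).$$

The vector $y^0-y^1$ equals $y-y'$ on $Z^0$, equals $y'-y$ on $Z^1$, and vanishes elsewhere. The unperturbed data agree on the two copies, and the perturbation is orthogonal to $y'-y$ by the choice of $\chi$. So $\beta_k=\langle y^s,b\rangle$, taken over cell $k$, does not depend on $s$.

We now use $\|y^s\|_\infty\le1$ and discard the first and last $r$ rows. This yields

$$\begin{aligned}P_\gamma(x)&\ge2N\gamma+\kappa(c_N-c_0)-\sum_k\beta_k+K|c_0|+K|c_N-c^*|\\ &\ge2N\gamma+\kappa c^*-\sum_k\beta_k=:P^*.\end{aligned} \tag{9}$$

Suppose $P_\gamma(x)=P^*$. Then $c_0=0$ and $c_N=c^*$, because $K>|\kappa|$. The residuals in the rows $j_1,j_2$ of $Z^{s_k}$ vanish, because $|y_{j_1}|,|y_{j_2}|<1$. With $u_k=c_k-k\omega$ and $v_k=d_k-1-(k-1)\omega$, this is (6). By (7), $\sum s_ka_k=T$.

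Conversely, let $\sum s_ka_k=T$, and define the levels by (6) with $u_0=0$. The residuals vanish on both ends and in the rows $j_1,j_2$ of $Z^{s_k}$. Up to errors $O(\eta_0\eta')$, the other residuals $(Ax-b)_t$ are

- $\eta'y_t$ on $I_1\cup I_3$;
- $\eta y_t+O(\omega)$ on $I_2$, on $Z^{s_k}$, and on the rows of $Z^{1-s_k}$ with $\varphi_t=0$;
- $-\varphi_t+O(\eta)$ on the remaining rows of $Z^{1-s_k}$.

For small $\eta_0$ their signs are those of $y^{s_k}$, so equality holds in (9). Thus $\min P_\gamma\le P^*$ if and only if the Subset Sum instance is solvable. ∎

### B. Incomplete data

We prove Theorems 2 and 4(a) together. Put $D=\nabla$ in the Potts case and $D=\mathrm{id}$ in the sparse case. Reindex the kernel as $h_0,\dots,h_q$ with $h_0h_q\ne0$. Write $h(z)=\sum h_jz^j$, and let $d$ be the greatest common divisor of the tap positions.

In the sparse case we may assume $d=1$. Indeed, if $h(z)=g(z^d)$, the instances constructed below for $g$ can be placed on one residue class modulo $d$, with the other variables unobserved. In both cases we then have $q\ge2$.

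A *block* is the space

$$Y=\Big\{(y_0,\dots,y_M):\ \sum_jh_jy_{i+j}=0\ \text{ for }0\le i\le M-q\Big\}.$$

On $Y$ we consider the functionals $e=y_0$ and $e'=y_M$. We also consider $v_i=y_i-y_{i-1}$ for $1\le i\le M$ in the Potts case, and $v_i=y_i$ for $1\le i<M$ in the sparse case. The next lemma shows that a value can cross a block along two disjoint routes.

**Lemma 9.** *For a suitable $M$ there are nonzero rationals $m_0,m_1$ and nonzero rational vectors $\lambda^0,\lambda^1$ with disjoint supports such that, for $s=0,1$,*

$$e'=m_se+\langle\lambda^s,v\rangle\quad\text{on }Y,$$

*and the functionals $e$ and $v_i$, $i\in\operatorname{supp}\lambda^s$, are linearly independent.*

*Proof.* Identify the dual of $Y$ with $\mathbb R[z]/(h)$ through $y_i\leftrightarrow z^i$. The element $z$ is a unit. In the Potts case so is $z-1$, since $h(1)\ne0$. Hence $e,e'\neq0$, and any $q$ consecutive $v_i$ form a basis.

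A *circuit* is a minimal linearly dependent subfamily. Call two members of a finite family of vectors *linked* if they are the same member or lie in a common circuit. This is an equivalence relation [18, Section 4.1]. We apply it to the family $e,e',v_1,\dots,v_{M_0}$, where $M_0$ is a large constant.

The set $\{v_{i+j}:h_j\ne0\}$ is a circuit. So $v_i$ is linked to $v_{i+j}$ for every tap position $j$, provided $i+q\le M_0$. Every large multiple of $d$ is a sum of tap positions. Consequently, for large $M_0$, any two of $v_1,\dots,v_q$ whose indices agree modulo $d$ are linked.

Every nonzero functional forms a circuit with the basis vectors among $v_1,\dots,v_q$ that occur in its expansion. In the sparse case $d=1$, so $e$ is linked to all of $v_1,\dots,v_q$. In the Potts case,

$$h(1)\,e=-\sum_{i=1}^q\Big(\sum_{j\ge i}h_j\Big)v_i .$$

The inner sum equals $h_q\ne0$ for $q-d<i\le q$. So $e$ is linked to every residue class, and again to all of $v_1,\dots,v_q$. Since $e'$ is linked to one of these, some circuit in our family contains $e$ and $e'$.

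Reversing the order of the coordinates gives a circuit through $e$ and $e'$ that uses only the last $M_0$ of the $v_i$, after enlarging $M_0$ if necessary. For $M>2M_0$ the two circuits share no $v_i$.

The powers $z^M$ and $z^{M+1}$ cannot both be scalars modulo $h$, since $q\ge2$. We may therefore choose $M$ so that $e$ and $e'$ are not proportional. Then both circuits contain some $v_i$. Solving their relations for $e'$ proves the lemma. ∎

*Proof of Theorems 2 and 4(a).* **Step 1: exact fits and circuits.** Concatenate $2N+2$ blocks so that the last coordinate of each block is the first coordinate of the next. Add $r$ unobserved coordinates at both ends. Let $\Omega$ consist of the rows defining the blocks.

Let $f_1,\dots,f_{n'}$ be the entries of $Dy$, regarded as functionals on $\ker A$, and let $R$ be their rank. They include the $v_i$ of all blocks. A *relation* is a vector $\Lambda$ with $\sum\Lambda_if_i=0$.

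For a vector $\zeta$ chosen below, take $\bar x$ with $D\bar x=-\zeta$, and put $b=A\bar x$. The solutions of $Ax=b$ are $x=\bar x+y$ with $y\in\ker A$, and

$$\|Dx\|_0=|\{i:f_i(y)\ne\zeta_i\}|.$$

Call an index set *feasible* if its equations $f_i(y)=\zeta_i$ have a common solution. This holds exactly when all relations supported in the set are orthogonal to $\zeta$.

Independent sets are feasible, and a feasible set of size greater than $R$ contains a feasible circuit. Conversely, a feasible circuit extends to a set of size $R+1$ and rank $R$. That set supports no new relation and is therefore feasible. With $K=n'-R$ we conclude that

$$\min_{Ax=b}\|Dx\|_0\ \begin{cases}\le K-1&\text{if some circuit is feasible,}\\ =K&\text{otherwise.}\end{cases} \tag{10}$$

**Step 2: a family of circuits.** Group the $2N$ inner blocks into $N$ consecutive pairs. Apply Lemma 9 to a pair with the routes in the order $(0,1)$ or $(1,0)$. The end values $e,e'$ of the pair then satisfy $e'=me+\langle\omega^s,v\rangle$, where

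$$m=m_0m_1,\qquad\omega^0=(m_1\lambda^0,\lambda^1),\qquad\omega^1=(m_0\lambda^1,\lambda^0).$$

The supports of $\omega^0$ and $\omega^1$ are disjoint. The same identity holds for $\omega^t=(1-t)\omega^0+t\omega^1$ with any real $t$.

Using the basis $v_1,\dots,v_q$, write $e'=\langle\kappa,v\rangle$ in the first block and $e=\langle\kappa',v\rangle$ in the last. For every $t\in\mathbb R^N$ we obtain a relation

$$\Lambda(t)=(m^N\kappa,\ m^{N-1}\omega^{t_1},\ \dots,\ \omega^{t_N},\ -\kappa')=\Lambda(0)+\sum_kt_kW_k .$$

Here $W_k$ is a nonzero relation supported in the $k$th pair.

The support of $\Lambda(t)$ is a circuit exactly when $t\in\{0,1\}^N$. Indeed, if $t_k\notin\{0,1\}$, the support strictly contains that of $W_k$. If $t\in\{0,1\}^N$, all but one of the functionals in the support can be given arbitrary values. To see this, construct $y$ block by block from the left. In an inner block the first coordinate is already determined, and Lemma 9 allows arbitrary values on the chosen route. In the last block only the condition $\langle\kappa',v\rangle=e$ remains. Hence $\Lambda(t)$ spans the relations on its support.

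**Step 3: the data.** The vectors $\Lambda(0),W_1,\dots,W_N$ are linearly independent. Let $U$ be their span. We choose $\zeta$ with

$$\langle\Lambda(0),\zeta\rangle=-T,\qquad\langle W_k,\zeta\rangle=a_k, \tag{11}$$

and with $\langle\Lambda,\zeta\rangle\ne0$ for every circuit relation $\Lambda\notin U$.

This can be done in polynomial time. Take a short solution $\zeta^0$ of (11) and a short integer basis $\zeta^1,\zeta^2,\dots$ of $U^\perp$, and put $\zeta=\zeta^0+\sum_{j\ge1}B^j\zeta^j$. By Cramer's rule, every circuit relation can be scaled to an integer vector whose length obeys one polynomial bound. For $\Lambda\notin U$, the product $\langle\Lambda,\zeta\rangle$ is then a nonconstant polynomial in $B$, with an integer leading coefficient and uniformly short coefficients. By Cauchy's root bound, one short integer $B$ exceeds the roots of all these polynomials.

The relation of a feasible circuit now lies in $U$. If it were a combination of the $W_k$ alone, minimality would make it a multiple of a single $W_k$, contradicting $a_k\ne0$. So it is a multiple of some $\Lambda(t)$, and $t\in\{0,1\}^N$ by Step 2. By (11), a feasible circuit exists if and only if the Subset Sum instance is solvable.

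**Step 4: the penalty.** For each index set $J$, the squared Euclidean distance from $b$ to $\{Ax:\operatorname{supp}Dx\subset J\}$ is rational and uniformly short. So we can compute a short $\delta\in(0,1]$ such that the corresponding $\ell^\infty$ distance is either $0$ or at least $\delta$. Put $\gamma=\delta^{\lceil p\rceil}/n$.

If $\operatorname{supp}Dx$ admits no exact fit, then $x$ has energy at least $\delta^p\ge\gamma K$. By (10), the minimal energy is at most $\gamma(K-1)$ for solvable instances and equals $\gamma K$ otherwise.

Finally, $(1+1/n)(K-1)<K$. Hence, for a $(1+1/n)$-approximate solution $x$, the instance is solvable exactly when $\operatorname{supp}Dx$ has fewer than $K$ elements and admits an exact fit. This can be tested by linear algebra. ∎

### C. Complete data and the $\ell^2$ data term

*Proof of Theorems 3 and 4(b).* Again $D=\nabla$ or $D=\mathrm{id}$. We reduce from Partition.

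**Step 1: reduction to a chain in $\mathbb R^3$.** Let $n=4NLd$, where $L$ is a large constant, and put $\sigma=\rho^{dL}$. The constants in the estimates $O(\sigma)$ and $O(\theta)$ below do not depend on $L$.

Let $(Jx)_i=x_{i-1}$, with $x_0=0$. Then $A(\mathrm{id}-\rho J)=\mathrm{id}-\rho^dJ^d$. Take $b=A\bar x$ with $D\bar x=-\zeta$, and substitute $x=\bar x+(\mathrm{id}-\rho J)X$. Split $X$ into consecutive pieces $X(\tau)\in\mathbb R^d$, with $X(0)=0$. Then

$$\|Ax-b\|_2^2=\sum_{\tau=1}^{4NL}\|X(\tau)-\rho^dX(\tau-1)\|_2^2 . \tag{12}$$

The entries of $D(x-\bar x)$ arise by sliding a filter $f$ along $X$. It is $f=(-\rho,1)$ in the sparse case and $f=(\rho,-1-\rho,1)$ in the Potts case. Since $d\ge5$, for each $t=1,\dots,4N$ we can select three consecutive entries that depend only on $X(tL)$. Collect them in $v_t\in\mathbb R^3$, and put $v_0=0$.

The Gram matrix of three consecutive shifts of $f$ is $\|f\|_2^2G$, where

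$$G=\begin{pmatrix}1&g&g'\\ g&1&g\\ g'&g&1\end{pmatrix}$$

is positive definite. In the sparse case $g=-\rho/(1+\rho^2)$ and $g'=0$. In the Potts case

$$g=-\frac{(1+\rho)^2}{2(1+\rho+\rho^2)}\in\Big[-\frac23,-\frac12\Big],\qquad g'=\frac{\rho}{2(1+\rho+\rho^2)}\le\frac16 .$$

In both cases

$$0\le g'<g^2<\tfrac12 . \tag{13}$$

Write $\|v\|_G^2=v^TG^{-1}v$. The increments in (12) are free variables, and $v_t-\sigma v_{t-1}$ depends only on the $t$th group of $L$ increments. By the formula for least-norm solutions, the minimum of (12) for given $v_1,\dots,v_{4N}$ is

$$C_L\sum_t\|v_t-\sigma v_{t-1}\|_G^2,\qquad C_L^{-1}=\|f\|_2^2\sum_{j=0}^{L-1}\rho^{2dj}.$$

Put $\gamma=C_L\gamma'$, with a constant $\gamma'$ chosen in Step 2. An entry of $D(x-\bar x)$ avoids the penalty when it equals the corresponding entry of $\zeta$, its *target*. We call this a *hit*. The targets are as follows.

- If $4\nmid t$, the targets of $v_t$ are $(1+\theta_t,\ g,\ 1-\theta_t)$, with small $\theta_t$ chosen in Step 4. The indices $4k-3,4k-2,4k-1$ form *cell* $k$.
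- If $4\mid t$, the first and third entries of $v_t$ have target $0$.
- All other targets are too large to be hit by any $x$ with $\|Ax-b\|_2^2\le\gamma n$. Short numbers suffice, since $\|A^{-1}\|_2\le2/(1-\rho^d)$.

The signal $\bar x$ has energy at most $\gamma n$, so targets of the last kind can be ignored. Up to a positive factor and an additive constant, we must minimize

$$\Phi(v)=\sum_t\|v_t-\sigma v_{t-1}\|_G^2-\gamma'\cdot(\text{number of hits}).$$

**Step 2: the hits of a minimizer.** Consider first $\sigma=0$ and $\theta=0$, where the $v_t$ decouple. For the targets $(1,g,1)$, the least value of $\|v\|_G^2$ under prescribed hits is:

| Hits | Least value |
|---|---|
| none | $0$ |
| $\{2\}$ | $g^2$ |
| $\{1\}$, $\{3\}$, $\{1,2\}$ or $\{2,3\}$ | $1$ |
| $\{1,3\}$ | $2/(1+g')$ |
| $\{1,2,3\}$ | $g^2+2(1-g^2)^2/(1+g'-2g^2)$ |

By (13), the last two values exceed $1$ and $2-g^2$, respectively. For $\gamma'=1-g^2$ the optimal sets are therefore exactly $\{2\}$, $\{1,2\}$ and $\{2,3\}$, with value $2g^2-1<0$. Fix a slightly larger rational $\gamma'$. Then only $\{1,2\}$ and $\{2,3\}$ are optimal, with minimizers $(1,g,g')$ and $(g',g,1)$. For $4\mid t$ the optimum is $v_t=0$, with both targets hit.

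Now let $v$ minimize $\Phi$ for small $\sigma$ and $\theta$. Each $v_t$ is the $\|\cdot\|_G$-projection of $\sigma(v_{t-1}+v_{t+1})/(1+\sigma^2)$ onto the affine subspace given by its hits. For $t=4N$ the projected point is $\sigma v_{t-1}$. These subspaces have bounded distance from $0$. Hence

$$\max_t\|v_t\|_G\le O(1)+2\sigma\max_t\|v_t\|_G,$$

and the $v_t$ are bounded independently of $N$.

As a function of one bounded $v_t$, the functional $\Phi$ thus differs from the decoupled one by a constant plus $O(\sigma)$. For small $\sigma$ and $\|\theta\|_\infty$, each set of hits must therefore be one of the optimal sets above. By the projection formula, $v_t$ is within $O(\sigma+\|\theta\|_\infty)$ of the corresponding decoupled minimizer.

**Step 3: one sign per cell.** Put $\lambda=2g/(1+g')\ne0$, and introduce coordinates by

$$v=(\alpha+\nu,\ \lambda\alpha+c,\ \alpha-\nu).$$

They diagonalize the norm:

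$$\|v\|_G^2=w_1\alpha^2+w_2\nu^2+w_3c^2,\qquad w_1=\frac2{1+g'},\quad w_2=\frac2{1-g'},\quad w_3=\frac1{1-g\lambda}.$$

By Step 2, a minimizer has $\alpha_t=\nu_t=0$ for $4\mid t$. For the other $t$ there is a sign $s_t$ with

$$\lambda\alpha_t+c_t=g,\qquad\alpha_t+s_t\nu_t=1+s_t\theta_t. \tag{14}$$

Moreover, $c_t$ and $s_t\nu_t-(1-g')/2$ are $O(\sigma+\|\theta\|_\infty)$.

The three $\nu$-coordinates of a cell contribute $w_2\nu^TB\nu$ to $\Phi$. Here $B$ is the $3\times3$ tridiagonal matrix with diagonal $1+\sigma^2$ and off-diagonal $-\sigma$. Suppose the signs in a cell are not all equal. Replace each of its $\nu_t$ by $1+\theta_t-\alpha_t=|\nu_t|+O(|\theta_t|)$. This keeps at least two hits for each $t$ and lowers $\Phi$ by at least a constant multiple of $\sigma$, up to $O(\|\theta\|_\infty)$. If $\|\theta\|_\infty$ is small compared with $\sigma$, this contradicts minimality.

So cell $k$ has a single sign, which we now denote by $s_k$. It remains to minimize the quadratic part of $\Phi$ over $s\in\{\pm1\}^N$ and $c\in\mathbb R^{4N}$. By (14),

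$$\alpha_t=(g-c_t)/\lambda,\qquad s_k\nu_t=(c_t+\lambda-g)/\lambda+s_k\theta_t .$$

Let $\xi_k\in\mathbb R^{4N}$ equal $(w_2/\lambda)B(\theta_{4k-3},\theta_{4k-2},\theta_{4k-1})^T$ on cell $k$ and vanish elsewhere. Up to a term independent of $s$ and $c$, the quadratic part is

$$(c-c^*)^TQ(c-c^*)+2\sum_ks_k\langle\xi_k,\ c+(\lambda-g)\mathbf 1\rangle. \tag{15}$$

The rational matrix $Q$ and the rational vector $c^*$ depend on neither $s$ nor $\theta$. The matrix $Q$ is positive definite and tridiagonal. Its diagonal entries are at least $w_3$, and the entries next to the diagonal are nonzero and $O(\sigma)$. Step 2 with $\theta=0$ gives $\|c^*\|_\infty=O(\sigma)$.

**Step 4: encoding Partition.** The inverse of a nonsingular, irreducible, symmetric tridiagonal matrix has the form $(Q^{-1})_{tt'}=\varphi_t\psi_{t'}$ for $t\le t'$ [19]. Here $\varphi$ is the last column of $Q^{-1}$ and $\psi$ is a nonzero multiple of the first, so both are rational and short.

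The equations $(Q\varphi)_t=0$ for $t<4N$ imply $\varphi_1\ne0$ and, by induction, $|\varphi_t|\le O(\sigma)|\varphi_{t+1}|$. Symmetrically, $\psi_{4N}\ne0$ and $|\psi_{t+1}|\le O(\sigma)|\psi_t|$. Note also that $\lambda-g=g(1-g')/(1+g')\ne0$. On each cell, the vectors $\varphi$, $\psi$ and $c^*+(\lambda-g)\mathbf 1$ are therefore nonzero multiples of

$$(0,0,1)+O(\sigma),\qquad(1,0,0)+O(\sigma),\qquad(1,1,1)+O(\sigma).$$

Fix $L$ so large that these are linearly independent and that Steps 2 and 3 apply. We can then solve

$$\langle\xi_k,\varphi\rangle=\varepsilon a_k,\qquad\langle\xi_k,\psi\rangle=-\varepsilon a_k,\qquad\langle\xi_k,c^*+(\lambda-g)\mathbf 1\rangle=0$$

for $\xi_k$, and hence for $\theta$. The solution is proportional to $\varepsilon$, so a short $\varepsilon>0$ makes $\theta$ as small as required.

With $\xi=\sum s_k\xi_k$, the minimum of (15) over $c$ is

$$-\xi^TQ^{-1}\xi=-\sum_k\xi_k^TQ^{-1}\xi_k-2\sum_{k<l}s_ks_l\langle\xi_k,\varphi\rangle\langle\xi_l,\psi\rangle=C'+\varepsilon^2\Big(\sum_ks_ka_k\Big)^2 .$$

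The number $C'$ does not depend on $s$. It is computable in polynomial time, as are all the constants dropped earlier. The minimal energy therefore decides Partition. ∎

### D. Tractable cases

*Proof of Proposition 5.* (a) Each row involves at most one variable. The best constant on an interval is a mean or median of the rescaled data observed there. An optimal partition into intervals is found as a shortest path.

(b) With one tap the variables decouple. With two taps they split into chains, namely the residue classes modulo the distance of the taps. Add a variable fixed to zero at both ends of each chain. Every nonzero row then belongs to a pair of neighbors in one chain. For two positions of a chain that are set to zero, charge $\gamma$ for each variable strictly between them, and add the least residual of the rows between them. This is a linear program or a least squares problem. A shortest path with these weights gives a minimizer.

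(c) Diagonal dominance bounds $\|A^{-1}\|_{\infty\to\infty}$ independently of $n$. Comparison with $A^{-1}b$ shows that a minimizer $x$ satisfies $\|x-A^{-1}b\|_\infty=O((\gamma n)^{1/p})$. The case $Dx=0$ is solved directly, so we may assume that the minimal energy is at least $\gamma$.

Round all entries of $x$ to multiples of a rational step of order $\varepsilon(\gamma/n)^{1/p}$. This does not increase $\|Dx\|_0$, and it changes $\|Ax-b\|_p$ by at most $\varepsilon\gamma^{1/p}$. The energy grows by a factor of at most $(1+\varepsilon)^p$. Each entry now has $O(n^{2/p}/\varepsilon)$ candidate values. Dynamic programming over $2r+1$ consecutive entries finds the best such signal in time polynomial in the input length and $1/\varepsilon$. ∎

## V. Conclusion and outlook

The hardness of the inverse Potts problem does not depend on a freely designed measurement matrix. For the $\ell^1$ data term, every finite kernel of non-vanishing mean with more than one tap makes the problem NP-hard. With missing measurements, hardness extends to all $\ell^p$ data terms once the kernel spans three positions. For the $\ell^2$ data term it also occurs with complete data and matrices arbitrarily close to the identity.

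Two questions remain open for $p>1$. We do not know the complexity of (1) for kernels of non-vanishing mean that consist of two adjacent taps. For complete data we have treated only $p=2$ and the family (4); the Gaussian kernel is a natural next case. Our reductions also use data with polynomially many digits, and they make no claim about typical noisy measurements.
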